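\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Jhat}{\hat J}
\newcommand{\wtil}{\tilde w}
\newcommand{\abar}{\bar a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The Price of Learning a Preconditioner\\ in Variance Reduced Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods aim to match a variance reduced gradient method that has been given a good preconditioner. We determine how closely any algorithm can meet this aim on a strongly convex average of $n$ smooth convex functions of $d$ variables, when $n$ is large compared with $d$. Let $\kappa_*$ be the condition number in the best linear coordinates. Given those coordinates, accelerated SVRG needs $\tilde O(n+\sqrt{n\kappa_*})$ component evaluations. We propose {\sc Vista}, a variable metric method that is not given them and needs $\tilde O(d^{1/3}(n+\sqrt{n\kappa_*})+\mathrm{poly}(d))$. The bound is global, is polylogarithmic in the original condition number, and assumes nothing about continuity of the Hessian or about the matrices the method generates. We also show that the exponent $1/3$ is optimal among all randomized first-order algorithms.
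\end{abstract}

\section{Introduction}

The cost of minimizing an average of $n$ convex functions is well understood once the coordinates are fixed. If each function is $L$-smooth and the average is $\mu$-strongly convex, SVRG \cite{svrg} needs $\tilde O(n+L/\mu)$ gradients. Accelerated variants need $\tilde O(n+\sqrt{nL/\mu})$ \cite{katyusha}, which is optimal when the dimension $d$ is unrestricted \cite{ws}. The ratio $L/\mu$, however, depends on the coordinates. Its infimum $\kappa_*$ over linear changes of variables can be far smaller. For example, $\kappa_*\le n$ for every sum of convex quadratics, however badly it is scaled.

Stochastic quasi-Newton methods \cite{obfgs,res} try to find good coordinates during the run. Lucchi, McWilliams and Hofmann \cite{vite} combined stochastic BFGS with SVRG and proved linear convergence, assuming eigenvalue bounds on the inverse Hessian estimates. Their rate does not improve on SVRG, and they asked whether the gain seen in their experiments could be proved. The global rates in \cite{moritz,gower} have the same limitation. Faster rates are known near the optimum when the Hessian varies slowly \cite{svrn,lisr}. Another line of work compares directly with the best preconditioner, by searching over diagonal matrices \cite{kunstner} or by online learning \cite{osgm}, and has recently been applied to SVRG \cite{sosgm}. Cutting plane methods are insensitive to the coordinates, but use $\tilde O(nd)$ gradients \cite{ny}.

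In this paper we settle the worst-case form of the question for large $n$: \emph{not knowing the best preconditioner costs a factor $\tilde\Theta(d^{1/3})$.} The upper bound is attained by the \underline{v}ar\underline{i}ance reduced \underline{s}pace dila\underline{t}ion \underline{a}lgorithm ({\sc Vista}). It improves on accelerated SVRG once $L/\mu\gg d^{2/3}(n+\kappa_*)$, and on cutting planes as long as $\kappa_*\ll nd^{4/3}$. The lower bound gives problems that take $O(1)$ passes over the data in the right coordinates, but $\tilde\Omega(d^{1/3})$ passes for any algorithm that is not told them. To our knowledge neither bound was known.

{\sc Vista} does not try to recover the best preconditioner. It keeps a metric in which every component is smooth and a known set containing the optimum has small \emph{Gaussian width}. The set may still be long in many directions. We show that small width can be maintained from local information, and that it suffices for fast convergence.

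Several ingredients come from earlier work. Space dilation is due to Shor \cite{shor}, quasi-Newton steps on the Moreau envelope of a finite sum appear in \cite{qning}, and separating rare from frequent terms by sampling goes back to Clarkson \cite{clarkson}. Our potential function is related to those used in contextual search \cite{contextual}, and rates that exploit a domain much smaller than its Euclidean ball appear in \cite{nondual}. Lemma~\ref{lem:compare} adapts the martingale comparison of \cite{el,bk}. The lower bound builds on the hidden chains of \cite{ws} and the wall function of \cite{bjlls}.

Section~2 fixes the setting and collects known facts. We then describe {\sc Vista}, analyze it, and prove the lower bound.

\section{Stochastic variable metric optimization}

\subsection{Problem setting}

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\R^d$ have minimizer $w^*$ and minimum $f^*$. A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$, and we count queries. Given $w_0$ and $\varepsilon\in(0,1)$, the goal is an \emph{$\varepsilon$-solution}, meaning a point with
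\[
f(w)-f^*\le\varepsilon\,(f(w_0)-f^*).
\]
We write $\ell=\log(10ndL/(\mu\varepsilon))$, and $\tilde O$ hides powers of $\ell$. The symbols $z,z',z''$ denote independent standard Gaussian vectors. Inequalities for Hessians are meant almost everywhere.

\subsection{Preconditioned variance reduction}

A matrix $P\succ0$ \emph{conditions the problem to $\kappa$} if
\begin{equation}
\nabla^2f\succeq P\qquad\text{and}\qquad\nabla^2f_i\preceq\kappa P\quad\text{for all }i.
\label{eq:P}
\end{equation}
The infimum of such $\kappa$ is $\kappa_*$. We use the following result as a black box.

\paragraph{F1} Let $g_1,\dots,g_n$ be convex and $\kappa$-smooth, and let $\psi$ be a known $1$-strongly convex function, possibly including a constraint. Katyusha \cite{katyusha} reduces the expected suboptimality of $\frac1n\sum g_i+\psi$ by a factor $\varepsilon$ in $O((n+\sqrt{n\kappa})\log(2/\varepsilon))$ queries. The same bound holds when the strong convexity belongs to the average instead.

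\medskip
Thus $\tilde O(n+\sqrt{n\kappa})$ queries suffice when $P$ is known. This is our benchmark.

\subsection{Gaussian width and sampling}

For a compact convex set $K$ let $h_K(y)=\max_{u\in K}\ip yu$. Its Gaussian width is $\omega(K)=\E h_K(z)$, and its diameter is at most $3\omega(K)$. The Gaussian average of a convex function increases with the covariance. Hence, for symmetric matrices, $A^2\preceq B^2$ implies $\omega(AK)\le\omega(BK)$. Also $\omega((A+B)K)\le\omega(AK)+\omega(BK)$.

\paragraph{F2} \cite{mcmullen,vitale} For a nonempty compact convex $V$ and $\gamma>0$,
\[
1\le Z(V):=(2\pi\gamma^2)^{-d/2}\int e^{-\dist(x,V)^2/2\gamma^2}dx\le e^{\omega(V)/\gamma}.
\]

\paragraph{F3} \cite{lv} If $v$ is within $1/10$ of the mean of a log-concave density, in the inverse covariance norm, then every halfspace containing $v$ has mass at least $1/e-1/10>1/4$.

\paragraph{F4} \cite{pisier} If $Y$ is Lipschitz and $N$ is convex, then $\E N(Y(z)-\E Y)\le\E N(\frac\pi2\nabla Y(z)z')$. A real $1$-Lipschitz function of $z$ has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

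\paragraph{F5} Let $\bar X$ be the average of $m$ independent $\Lambda$-Lipschitz random functions from a subset of a ball of radius $R$ to $[0,b]$, and let $t,\delta\in(0,1)$. If $m$ exceeds a constant times $bt^{-2}(d\log(2+\Lambda R/t)+\log(2/\delta))$, then with probability $1-\delta$ we have $|\bar X-\E\bar X|\le t(1+\E\bar X)$ everywhere. This is Bernstein's inequality on a net.

\paragraph{F6} \cite{gls,lv} From function evaluations one can solve a convex program, or sample a log-concave density. The number of evaluations is polynomial in the dimension and in the logarithms of the precision, the range of values, and the ratio of outer to inner radius. (For sampling, polynomial dependence on the precision would be enough here.)

\section{The {\sc Vista} algorithm}

Suppose for now that a value $\kappa$ satisfying \eqref{eq:P} is known. By increasing it we may assume $\kappa\ge n$. If $\kappa>nd^2$, or if $n$ is below a fixed polynomial in $d\ell$, we run the center of gravity method, which makes $O(nd\ell)$ queries \cite{ny}. We exclude both cases from here on.

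For a large absolute constant $C$, set
\begin{gather*}
\tau=\frac1{C\ell},\qquad\xi=\frac{\tau^2}{40},\qquad\theta=1-\xi,\qquad\zeta=\frac\xi{100},\qquad\sigma^2=\frac\zeta d,\qquad s^2=\frac{\sigma^2}\tau,\\
W=\frac C{\xi\sigma\sqrt\tau},\qquad T=\lceil(W/\zeta)^{2/3}\rceil,\qquad R=CW\sqrt d,\qquad\delta=R^{-5},\qquad\beta=\kappa^{-1/2}.
\end{gather*}
The orders that matter are $W=\tilde O(\sqrt d)$ and $T=O(d^{1/3}\ell^{11/3})$. Note that $1/\zeta$, $1/\sigma$ and $\sqrt T$ are at most $W$. Let $X$ be the ball around $w_0$ of radius $R_0=\|\nabla f(w_0)\|/\mu$, which contains $w^*$.

The algorithm runs in stages. Its state consists of a matrix $\Jhat\succ0$, a gap estimate $\Delta$, an anchor point $a$ and a compact convex set $K\subseteq X$. \emph{Within a stage we use the coordinates $\Jhat^{-1/2}w$ and divide all functions by $\Delta$, so that $\Jhat=I$ and $\Delta=1$.} The matrix $P$ is transformed accordingly.

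\paragraph{The stage objective.}
Draw Gaussian vectors $z_1,\dots,z_n$ and put
\[
g_i(w)=(1-\beta)f_i(w)+\tfrac\beta2\big(f_i(w+sz_i)+f_i(w-sz_i)\big),\qquad g=\tfrac1n\textstyle\sum_ig_i\ge f.
\]
The small second term penalizes points near which many components become large. Let $D$ be the part of $X$ within distance $R$ of $a$, and define
\[
M(x)=\min_{w\in D}\ g(w)+\tfrac12\|w-x\|^2,\qquad F(c)=\E M(c+\sigma z).
\]
Write $p(x)$ for the minimizer. Then $\nabla M(x)=x-p(x)$, and both $\nabla p$ and $\nabla^2M$ are symmetric with eigenvalues in $[0,1]$. In particular $F$ is convex and $1$-smooth.

The pivot $\wtil$ of the stage is the unconstrained minimizer of $g(w)+\frac12\|w-a\|^2$. Let $g^0$ be the tangent plane of $g$ at $\wtil$, and let
\[
r_i(w)=g_i(w)-g_i(\wtil)-\ip{\nabla g_i(\wtil)}{w-\wtil}\ge0.
\]

\paragraph{Screening.}
Estimating $\nabla F(c)$ takes many evaluations of $p$, each costing several passes. The routine {\sc Screen}$(c)$ makes only $O(\ell)$ of them and builds a cheap surrogate for the rest.

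It uses F1 to draw $O(\ell)$ independent test points $p(c+\sigma z)+sz'$. Let $\mathcal A$ be the set of indices $i$ with $r_i>\lambda$ at some test point. Here $\lambda=\sqrt\kappa\,QR^8$, and $Q=(d\ell)^{O(1)}$ is fixed below. The other residuals are replaced by the convex Lipschitz minorants
\[
\tilde r_i(w)=\min_x\ r_i(x)+\Lambda\|x-w\|,\qquad\Lambda=2\lambda/s.
\]
The routine draws a multiset $\mathcal B$ of $m=O(\Lambda Rd\ell/\delta^6)$ uniform indices and returns
\begin{equation}
\hat g=g^0+\frac1n\sum_{i\in\mathcal A}r_i+\frac1m\sum_{i\in\mathcal B,\ i\notin\mathcal A}\tilde r_i.
\label{eq:surrogate}
\end{equation}
Define $\hat M$ and $\hat p$ from $\hat g$ as $M$ and $p$ were defined from $g$. To \emph{estimate $\nabla F(c)$} means to call {\sc Screen}$(c)$ and average $\mathrm{poly}(R)$ samples of $\nabla\hat M(c+\sigma z)$.

\paragraph{Centering.}
The routine {\sc Center} starts from $x=a$ and an empty list of pairs $(c_t,G_t)$. With $\gamma=\zeta\sqrt T/3$, it repeats the following steps.
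\begin{enumerate}
\item Let $\varphi(u)=\min_t\ip{G_t}{c_t-u}$, which is $+\infty$ for the empty list. If $\max_K\varphi\le3\zeta$, return the list and a probability vector $\alpha$ minimizing $\max_{u\in K}\sum_t\alpha_t\ip{G_t}{c_t-u}$.
\item Let $V=\{u\in K:\varphi(u)\ge2\zeta\}$. Let $v$ be the mean of $\mathrm{poly}(R)$ samples from the density proportional to $e^{-\dist(\cdot,V)^2/2\gamma^2}$.
\item Minimize $F$ on the segment $[x,v]$ by $O(\ell)$ steps of bisection on the estimated directional derivative. Call the result $c$, and let $G$ estimate $\nabla F(c)$.
\item If $\|G\|^2\ge1/T$, set $x\leftarrow c-G$. Otherwise append $(c,G)$ to the list.
\end{enumerate}

\paragraph{Updating the metric.}
After centering, {\sc Vista} dilates space along the directions in which $F$ has little curvature, and then shrinks it slightly in all directions. In Algorithm~\ref{alg}, $\hat M_t$ and $\hat p_t$ belong to the surrogate built at $c_t$.

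\begin{algorithm}[h]
\caption{{\sc Vista}}\label{alg}
\begin{algorithmic}[1]
\STATE $\Jhat\leftarrow2R_0^2I$, \quad $\Delta\leftarrow2LR_0^2$, \quad $a\leftarrow w_0$, \quad $K\leftarrow X$
\WHILE{$\Delta>\varepsilon\|\nabla f(w_0)\|^2/4L$}
\STATE Normalize so that $\Jhat=I$ and $\Delta=1$. Draw $g$ and compute $\wtil$.
\STATE Run {\sc Center} to obtain $(c_t)$ and $(\alpha_t)$. Let $y(z)=\sum_t\alpha_t\nabla\hat M_t(c_t+\sigma z)$.
\STATE $\hat H\leftarrow$ symmetrized mean of $\mathrm{poly}(R)$ samples of $y(z)z^\top/\sigma$
\STATE $\Pi\leftarrow$ projector onto the eigenvectors of $\hat H$ with eigenvalue at most $1/20$
\STATE $a'\leftarrow$ mean of $\mathrm{poly}(R)$ samples of $\sum_t\alpha_t\hat p_t(c_t+\sigma z)$
\STATE $K'\leftarrow\{x\in K:\ \sum_t\alpha_t\hat M_t(\theta a+\xi x)\le g(\wtil)+4\}$
\STATE $\Jhat'\leftarrow\theta^3(I+10\xi\,\Pi)$, \quad $\Delta'\leftarrow1-\xi/2$
\STATE Undo the normalization and adopt $(\Jhat',\Delta',a',K')$.
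\ENDWHILE
\STATE Normalize, and output the minimizer of $f(w)+\frac12\|w-a\|^2$.
\end{algorithmic}
\end{algorithm}

\paragraph{Work on the surrogates.}
There are $O(\ell/\xi)=O(\ell^3)$ stages, so $K$ is always an intersection of $O(\ell^3)$ sublevel sets. Evaluating $\tilde r_i$, $\hat p$ and $\dist(\cdot,V)$, optimizing over $K$, and sampling in step~2 are instances of F6, nested to a fixed depth.

All ranges, radii and changes of coordinates involved are $e^{\pm O(\ell)}$. For the inner radius of $K$ this follows from invariant I3 below. For $V$ it then follows from the slack between $2\zeta$ and $3\zeta$. Hence there is $Q=(d\ell)^{O(1)}$ such that all this work takes at most $Q$ queries times the number of components in the largest surrogate.

The optimization routines in F1 and F6 cost only logarithmically in their precision, and every inequality below has inverse polynomial slack. We therefore treat their outputs as exact.

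\section{Analysis}

We make the following assumptions.

\paragraph{A1} Each $f_i$ is convex and has an $L$-Lipschitz gradient, with $L$ known.

\paragraph{A2} $f$ is $\mu$-strongly convex, with $\mu$ known.

\paragraph{A3} Some matrix $P$, unknown to the algorithm, satisfies \eqref{eq:P}.

\medskip
Assumption A3 only names a parameter, since A1 and A2 imply it with $\kappa=L/\mu$. For a covariance matrix $\Sigma$ write
\[
f_\Sigma(w)=(1-\beta)f(w)+\beta\,\E f(w+\Sigma^{1/2}z)\ge f(w),
\]
and abbreviate $f_{s^2I}$ to $f_s$. We will show that each stage begins with three invariants, stated in its normalized coordinates.
\begin{itemize}
\item[I1] $P\preceq I$.
\item[I2] Some $\abar\in X$ with $\|\abar-a\|\le1/R$ has $f_{(s/\theta)^2I}(\abar)\le f^*+1$.
\item[I3] $K\supseteq\{x\in X:f(x)\le f^*+1\}$ and $\omega(K)\le W$.
\end{itemize}

They have some immediate consequences. By I1, every $f_i$ and $g_i$ is $\kappa$-smooth. By I2 and I3, we have $\abar,w^*\in K\subseteq D$. Convexity gives, for every $x$,
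\begin{equation}
f_s(\theta\abar+\xi x)-f^*\le\theta+\xi\,(f(x)-f^*).
\label{eq:zoom}
\end{equation}

We may condition on $\|z_i\|\le R$ for all $i$, which changes probabilities and means by far less than $\delta$. Then $g_i-f_i$ takes values in $[0,\sqrt\kappa R^2]$ and is $\kappa R$-Lipschitz. Since $n/\sqrt\kappa\ge\sqrt n/d$ exceeds a sufficiently large polynomial in $d\ell$, F5 shows that with probability $1-O(\delta)$,
\begin{equation}
|g-f_s|\le\delta\,(1+f_s-f^*)\quad\text{on }D.
\label{eq:saa}
\end{equation}
In particular $g(\abar)\le f^*+1+2\delta$. Comparing with $\abar$ gives $\|\nabla g(\wtil)\|=\|\wtil-a\|\le2$ and
\begin{equation}
f^*\le g(\wtil)\le f^*+2,\qquad F(a)\le f^*+2,\qquad|g^0-f^*|\le5R\ \text{ on }D.
\label{eq:basic}
\end{equation}

The proof of the main result rests on three lemmas, proved in the Appendix. The first two assume I1--I3 and \eqref{eq:saa}.

\begin{lemma}\label{lem:screen}
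Let $\|c-a\|\le R$. {\sc Screen}$(c)$ makes $O(\sqrt{n\kappa}\,\ell^2)$ queries. With probability $1-O(\delta)$ its output has at most $2n/Q$ components and satisfies:
\begin{itemize}
\item[(a)] $\hat g(u)\le f^*+3$ for every $u\in D$ with $g(u)\le f^*+2$;
\item[(b)] $\E\|\hat p(c+\sigma z)-p(c+\sigma z)\|^2\le\delta^2/4$ and $\E\hat M(c+\sigma z)\ge f^*-2$.
\end{itemize}
\end{lemma}

By (b) and Chebyshev's inequality, each estimate of $\nabla F$ has error at most $\delta$ with probability $1-O(\delta)$.

\begin{lemma}\label{lem:center}
With probability $1-O(T\ell\delta)$, {\sc Center} stops after $O(T)$ iterations, stays within distance $R$ of $a$, and returns weights with
\begin{equation}
\sum_t\alpha_t\ip{\nabla F(c_t)}{c_t-u}\le4\zeta\qquad\text{for all }u\in K.
\label{eq:cert}
\end{equation}
\end{lemma}

The third lemma compares a Lipschitz image of a Gaussian with its linear part. We will apply it both to the proximal map and to the gradient of the envelope.

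\begin{lemma}\label{lem:compare}
Let $Y:\R^d\to\R^d$ be Lipschitz, with symmetric Jacobian $0\preceq\nabla Y\preceq I$. Let $\rho,\tau\in(0,\frac12]$, and let $A$ be symmetric with $\|A-\E\nabla Y(z)\|\le\rho/2$. Then every convex $L_\phi$-smooth function $\phi$ satisfies
\[
\E\phi\big(\E Y+\sqrt{\tau/2}\,Az\big)\le\E\phi\big(Y(z)+\rho\sqrt\tau\,z'\big)+d^2L_\phi\,e^{-\rho^2/16\tau}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let A1--A3 hold. With probability at least $2/3$, {\sc Vista} returns an $\varepsilon$-solution after
\[
O\big(d^{1/3}(n+\sqrt{n\kappa})\,\ell^{10}\big)+(d\ell)^{O(1)}
\]
queries.
\end{theorem}

\begin{remark}
The value of $\kappa$ need not be known. Try $\kappa=n,2n,4n,\dots$ with accuracy $\varepsilon(\mu/L)^2$, and abort any run that exceeds its budget. Accept the first output with $\|\nabla f(w)\|^2\le\varepsilon(\mu/L)\|\nabla f(w_0)\|^2$. A successful run passes this test, and any point that passes is an $\varepsilon$-solution. So Theorem~\ref{thm:upper} holds with $\kappa_*$ in place of $\kappa$.
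\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the first stage, the normalized $f$ is $1$-smooth and $X$ has radius $1/\sqrt2$. This gives I1 and I3. Invariant I2 holds with $\abar=a$, because $f(a)-f^*\le1/4$ and $s^2d=\zeta/\tau$ is small.

Now suppose the invariants hold at the start of a stage, together with \eqref{eq:saa} and the conclusions of Lemmas~\ref{lem:screen} and \ref{lem:center}. Put $\rho=1/240$ and
\[
q(z)=\sum_t\alpha_t\,p(c_t+\sigma z),\qquad\abar'=\E q(z)\in X,\qquad H=\sum_t\alpha_t\nabla^2F(c_t).
\]
The mean Jacobian of $q/\sigma$ is $I-H$. By Gaussian integration by parts, the mean Jacobian of $y/\sigma$ is $\E y(z)z^\top/\sigma$, and by Lemma~\ref{lem:screen}(b) it is within $\delta/\sigma$ of $H$. So with probability $1-O(\delta)$, the matrix $\hat H$ is within $\rho/2$ of both, and $\|a'-\abar'\|\le1/2R$.

For large $C$, the error term of Lemma~\ref{lem:compare} is at most $\zeta$ whenever $L_\phi\le\max(\kappa,R^2)$. We now verify the invariants for the new state.

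\medskip\noindent\emph{Invariant I1.}
Since $\beta\le1/2$ we have $\nabla^2g\succeq P/2$, and therefore $\nabla p\preceq(I+P/2)^{-1}$. With $P\preceq I$ this gives $\nabla^2M\succeq P/3$, so $P\preceq3H$. Thus $\|\Pi P\Pi\|\le3(1/20+\rho)\le1/5$, and
\[
\|P^{1/2}\Jhat'P^{1/2}\|\le\theta^3\big(1+10\xi\|\Pi P\Pi\|\big)\le\theta^3(1+2\xi)\le\Delta'.
\]
This is I1 after renormalization.

\medskip\noindent\emph{Invariant I2.}
Let $u^*=\theta\abar+\xi w^*\in K$. Convexity and \eqref{eq:cert} give
\[
\E g(q(z))\le\sum_t\alpha_tF(c_t)\le F(u^*)+4\zeta\le g(u^*)+\tfrac12\sigma^2d+4\zeta.
\]
By \eqref{eq:zoom} and \eqref{eq:saa} it follows that
\begin{equation}
\E f_s(q(z))\le f^*+\theta+5\zeta.
\label{eq:value}
\end{equation}
Apply Lemma~\ref{lem:compare} with $Y=q/\sigma$, $A=I-\hat H$ and $\phi(x)=\E f(\sigma x+s\sqrt{1-\rho^2\tau^2}\,z'')$. Because $\sigma^2=\tau s^2$, it yields
\[
\E f(\abar'+\Sigma^{1/2}z)\le\E f(q(z)+sz')+\zeta,\qquad\Sigma=s^2\big((1-\rho^2\tau^2)I+\tfrac12\tau^2A^2\big).
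\]
Since $A^2\succeq\Pi/2$ and $\rho^2\tau^2\le\xi$, we have $\Sigma\succeq s^2\theta(I+10\xi\Pi)=(s/\theta)^2\Jhat'$. Also $f(\abar')\le\E f(q(z))$. Together with \eqref{eq:value} these give
\[
f_{(s/\theta)^2\Jhat'}(\abar')\le f^*+\theta+6\zeta\le f^*+\Delta'.
\]
Renormalization multiplies distances by at most $\theta^{-3/2}\le2$, so I2 holds.

\medskip\noindent\emph{Invariant I3.}
Let $x\in X$ have $f(x)\le f^*+\Delta'$. Then $x\in K$, and $u=\theta\abar+\xi x$ has $g(u)\le f^*+2$ by \eqref{eq:zoom} and \eqref{eq:saa}. Lemma~\ref{lem:screen}(a) gives $\hat M_t(\theta a+\xi x)\le\hat g_t(u)+1\le g(\wtil)+4$ for every $t$. Hence $x\in K'$.

It remains to bound the width. Let $U=\theta\abar+\xi K'\subseteq K$. Each $\hat M_t$ is $O(R)$-Lipschitz near $D$ and $\|a-\abar\|\le1/R$, so $\sum_t\alpha_t\hat M_t\le f^*+O(1)$ on $U$. With $x_t=c_t+\sigma z$, convexity of $\hat M_t$ then gives
\[
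h_U(y(z))\le f^*+O(1)-\sum_t\alpha_t\hat M_t(x_t)+\sum_t\alpha_t\ip{\nabla\hat M_t(x_t)}{x_t}.
\]
Take expectations, using Lemma~\ref{lem:screen}(b) and $\E\ip{\nabla\hat M_t(x_t)}{\sigma z}\le\sigma^2d\le1$. Writing $\bar G_t=\E\nabla\hat M_t(x_t)$, we get
\[
\E h_U(y)\le O(1)+\sum_t\alpha_t\ip{\bar G_t}{c_t}.
\]
Since $\|\bar G_t-\nabla F(c_t)\|\le\delta$, inequality \eqref{eq:cert} gives $h_U(-\E y)+\sum_t\alpha_t\ip{\bar G_t}{c_t}\le1$. Adding the two bounds shows $\E h_U(y-\E y)=O(1)$. As $y-\E y$ is centered, this means
\[
\E h_{K'}(y-\E y)=O(1/\xi).
\]

Apply Lemma~\ref{lem:compare} with $Y=(y-\E y)/\sigma$, $A=\hat H$ and $\phi(x)=\E h_{K'}(x+\rho\sqrt\tau z'')$. This $\phi$ dominates $h_{K'}$ and has $L_\phi\le3W/(\rho\sqrt\tau)\le R^2$. By subadditivity of $h_{K'}$,
\[
\sqrt{\tau/2}\;\omega(\hat HK')\le O\big(1/(\xi\sigma)\big)+2\rho\sqrt\tau\,W.
\]
The hidden constant does not depend on $C$. Since $I-\Pi\preceq400\hat H^2$, for large $C$ we obtain
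\[
\omega((I-\Pi)K')\le20\,\omega(\hat HK')\le60\rho W+O(W/C)\le W/2.
\]
Finally, $\Jhat'^{-1/2}=\theta^{-3/2}((1-\eta)I+\eta(I-\Pi))$ with $\eta=1-(1+10\xi)^{-1/2}\ge4\xi$. Therefore
\[
\omega(\Jhat'^{-1/2}K')\le\theta^{-3/2}(1-\eta/2)W\le W,
\]
which is I3.

\medskip\noindent\emph{Accuracy and cost.}
The whole run involves $O(\ell^4T)=O(R^3)$ random events, each failing with probability $O(R^{-5})$. So with probability at least $2/3$ the invariants hold to the end. By I2 the output then has gap at most $2\Delta\le\varepsilon\|\nabla f(w_0)\|^2/2L\le\varepsilon(f(w_0)-f^*)$.

Each of the $O(\ell^3)$ stages makes $O(T\ell)$ calls to {\sc Screen}, for a total of $O(\sqrt{n\kappa}\,T\ell^6)$ queries. The pivots and the output cost less, and the work on the surrogates costs at most $Q\cdot2n/Q=2n$. The two cases excluded in Section~3 cost $O(nd\ell)$, which is within the stated bound.
\end{proof}

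\section{Lower bound}

We now show that no way of learning the metric, BFGS included, does better in the worst case. Apart from the problem data, the notation in this section is independent of the previous two.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge d^2$ and $d\ge C_0\log n$. For every randomized algorithm making at most
\[
c_0\,n\,(d/\log n)^{1/3}
\]
queries, there is an instance satisfying A1--A3, with $\kappa\le C_0n$ and $L/\mu\le C_0nd$, on which it fails to return a $\frac14$-solution with probability at least $2/3$.
\end{theorem}

By F1, these instances take $O(n)$ queries when $P$ is known. Taking $n$ to be a sufficiently large power of $d$, Theorems~\ref{thm:upper} and \ref{thm:lower} determine the price of not knowing $P$ up to powers of $\log d$.

The construction has $k$ candidate descent directions. Each of the first $k-1$ is blocked by a single component, and finding that component is the only way to learn the next direction. A function shared by all components supplies the missing curvature without revealing anything.

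\begin{proof}
Let $k=\lfloor c_1(d/\log n)^{1/3}\rfloor\ge2$ for a small constant $c_1$. Draw uniformly an orthonormal family $v_1,\dots,v_k$ and, independently, distinct indices $I_1,\dots,I_{k-1}$. Put $u_t=v_1+\dots+v_t$, $u_0=0$, and $a_t=v_t-v_{t+1}$ for $t<k$. Then $\ip{a_t}{u_j}$ is $1$ if $j=t$ and $0$ otherwise. Set
\[
\Lambda=8k,\qquad h=\frac1{16k},\qquad\nu=\frac h\Lambda,\qquad Y=8\sqrt\Lambda,\qquad\tau=\frac{k^{-3/2}}{400}.
\]
These satisfy $\tau Y\le h$ and $\tau\le Y\nu/48$.

\medskip\noindent\emph{The instance.}
Let $\psi(\lambda)$ equal $\Lambda\lambda^2/2$ on $[0,\nu]$ and continue linearly with slope $h$. Let $H(r)$ equal $4\Lambda\|r\|^2$ while this is at most $4$, and $Y\|r\|-4$ afterwards. Define
\begin{equation}
V(x)=\min_{\lambda\ge0,\ \sum_t\lambda_t\le1}\ H\Big(x-\sum_{t=1}^k\lambda_tu_t\Big)+\sum_{t=1}^k\big(2ht\lambda_t+\psi(\lambda_t)\big).
\label{eq:wall}
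\end{equation}
At a minimizer write $r=x-\sum\lambda_tu_t$ and $y=\nabla H(r)=\nabla V(x)$, so that $\|y\|\le Y$. The optimality conditions are
\begin{equation}
\ip y{u_t}\le2ht+\psi'(\lambda_t)+m,\qquad\text{with equality if }\lambda_t>0,
\label{eq:kkt}
\end{equation}
where $m\ge0$ is the multiplier of $\sum\lambda_t\le1$. Let $\phi(x)=\frac12(\sqrt{1+\|x\|^2/k}-1)$ and $E=V+\phi$. Put
\[
\alpha_t(x)=\sqrt\Lambda\,\big(\ip{a_t}x-\nu/4\big)_+,\qquad\beta(x)=\tfrac14\sqrt\Lambda\,\nu\,(E(x)-2)_+.
\]

Let $\Theta$ be half the squared gauge of the rounded square $[-\frac12,\frac12]^2+\{\|\cdot\|\le\frac12\}$. It is convex, has a Lipschitz gradient, and is nondecreasing on the positive quadrant. There it satisfies $\Theta(\alpha,\beta)\ge\alpha^2/2$, and it equals $\alpha^2/2$ if $\beta\le\alpha/2$ and $\beta^2/2$ if $\alpha\le\beta/2$. The components are the convex functions
\[
f_i(x)=-\ip{v_1}x+E(x)+4\Lambda(\|x\|-2\sqrt k)_+^2+n\,\Theta(\alpha^{(i)}(x),\beta(x)),
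\]
where $\alpha^{(i)}=\alpha_t$ if $i=I_t$, and $\alpha^{(i)}=0$ for all other $i$. The starting point is $w_0=0$.

\medskip\noindent\emph{Smoothness.}
Let $P=\Lambda\sum_{t<k}a_ta_t^\top+I/k$, so that $I/k\preceq P\preceq5\Lambda I$. The first three terms of $f_i$ have Hessian at most $O(k)I\preceq O(n)P$.

Freezing $\lambda$ in \eqref{eq:wall} shows $\nabla^2V\preceq\min(8\Lambda,Y/\|r\|)I$. Also $E=O(1+Y\|r\|)$, $\big|\|x\|-\|r\|\big|\le\sqrt k$, and $\nabla^2\phi\preceq k^{-1}(1+\|x\|^2/k)^{-1/2}I$. Hence $\nabla E\nabla E^\top+E\,\nabla^2E\preceq O(k)I$, and so
\[
\nabla\beta\nabla\beta^\top+\beta\,\nabla^2\beta\preceq O(k^{-2})I.
\]
The partial derivatives of $\Theta$ are $O(\alpha)$ and $O(\beta)$ respectively. Thus $f_i$ has a locally Lipschitz gradient, and the chain rule gives $\nabla^2f_i\preceq O(n)P$.

\medskip\noindent\emph{Strong convexity.}
We show $\nabla^2f\succeq\Omega(1)P$. If $\|x\|>4\sqrt k$, the third term alone contributes $4\Lambda I$. Otherwise $\nabla^2\phi\succeq\Omega(1/k)I$, and there are two cases.

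If $E(x)\ge3$, each of the at least $n/2$ components with $\alpha^{(i)}=0$ contributes $\beta^2/2$ to $f$. Together they give curvature $\Omega(n\Lambda\nu^2/k)=\Omega(n/k^4)=\Omega(\Lambda)$.

If $E(x)<3$, then $y=8\Lambda r$ near $x$, so $r$ and $\lambda$ depend continuously on the point. Consider first $t<k$ with $\lambda_t\ge\nu$. Then \eqref{eq:kkt} gives
\[
\ip{a_t}y=2\ip y{u_t}-\ip y{u_{t-1}}-\ip y{u_{t+1}}\ge-2h,
\]
so $\ip{a_t}x=\lambda_t+\ip{a_t}y/(8\Lambda)\ge3\nu/4$. Hence $\alpha_t>2\beta$ near $x$, and component $I_t$ contributes $\Lambda a_ta_t^\top$ to $\nabla^2f$.

Now let $S$ be the set of $t<k$ with $\lambda_t<\nu$, and let $x'$ be close to $x$. Monotonicity of the conditions \eqref{eq:kkt} gives
\[
\ip{y-y'}{x-x'}\ge8\Lambda\|r-r'\|^2+\Lambda\sum_{t\in S}(\lambda_t-\lambda_t')^2\ge\frac\Lambda2\sum_{t\in S}\ip{a_t}{x-x'}^2.
\]
The last step uses $\ip{a_t}{x-x'}=\lambda_t-\lambda_t'+\ip{a_t}{r-r'}$ and $\sum a_ta_t^\top\preceq4I$. So $V$ contributes $\frac\Lambda2\sum_{t\in S}a_ta_t^\top$.

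This proves A3, after rescaling $P$, with $\kappa=O(n)$. It also gives $L/\mu=O(nk^2)$.

\medskip\noindent\emph{The gap.}
Taking $\lambda_k=1$ in \eqref{eq:wall} gives $E(u_k)<0.4$, and hence $f(u_k)<-0.6$. We have $f(0)=0$, and $f\ge-1-\|r\|+H(r)\ge-2$ everywhere.

Suppose $|\ip{v_k}x|\le\tau\|x\|$. Since $v_1=v_k+\sum_{t<k}a_t$,
\[
f(x)\ge\sum_{t<k}\Big(\tfrac12\alpha_t^2-\ip{a_t}x\Big)-\tau\|x\|+4\Lambda(\|x\|-2\sqrt k)_+^2\ge-\frac{k\nu}4-\frac k{2\Lambda}-2\sqrt k\,\tau-\tau^2>-0.1.
\]
Such a point has gap above $1/2$, so it is not a $\frac14$-solution.

\medskip\noindent\emph{A truncated oracle.}
Fix the random bits of an algorithm that makes $N\le n(k-1)/40$ queries. We run it against an oracle that keeps a counter $j$, initially $1$. On a query $(i,x)$, the oracle first increases $j$ by one if $j<k$ and $i=I_j$. It then answers as for $f_i$, but with $\lambda_t=0$ imposed for $t>j$ and with $\alpha_t$ replaced by $0$ for $t\ge j$. The answer depends only on $v_1,\dots,v_j$ and $I_1,\dots,I_{j-1}$.

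Let $x_\perp$ be the part of $x$ orthogonal to $v_1,\dots,v_j$. Call the query \emph{typical} if $|\ip{v_t}x|\le\tau\|x_\perp\|$ for all $t>j$. We claim that typical queries are answered correctly.

In the truncated version of \eqref{eq:wall}, $y$ is a multiple of $r$, and $r$ has the same orthogonal part as $x$. So $|\ip y{v_t}|\le\tau Y\le h$ for $t>j$, and therefore
\[
\ip y{u_t}\le(2hj+h+m)+(t-j)h\le2ht+m.
\]
Thus \eqref{eq:kkt} holds for all $t$, and $V$ and $\nabla V$ are unchanged by the truncation. Moreover, for $j<t<k$,
\[
\ip{a_t}x\le2\tau\|r\|\le2\tau(V+4)/Y\le\nu/4+\tfrac\nu{24}(E-2)_+.
\]
So $\alpha_t\le\beta/6$, and $\alpha_t$ affects neither the value nor the gradient. After the counter is updated we never have $i=I_j$. This proves the claim.

\medskip\noindent\emph{Probabilities.}
Condition on the indices. In the truncated run, the event that the counter equals $j$ at a given query is determined by $v_1,\dots,v_j$, and so is the query point on that event. Each later $v_t$ is conditionally uniform on a sphere in at least $d/2$ dimensions. It therefore violates typicality with probability at most $2e^{-d\tau^2/4}$. For small $c_1$, a union bound shows that all queries and the output are typical with probability at least $0.9$.

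Next condition on the vectors and on $I_1,\dots,I_{j-1}$. While the counter equals $j$, the queried indices follow a fixed list, and $I_j$ is uniform on at least $n/2$ values. So this phase ends within $n/20$ queries with probability at most $1/10$. To finish all $k-1$ phases within $N$ queries, at least half of them must end this quickly. By Markov's inequality, that has probability at most $1/5$.

With probability at least $0.7$, then, the truncated run equals the true run, the counter stays below $k$, and the output has $|\ip{v_k}x|\le\tau\|x\|$. Averaging over the random bits yields a fixed instance on which the algorithm fails.
\end{proof}

\section{Conclusion}

For large data sets, smoothness and strong convexity are enough to learn a useful metric. {\sc Vista} comes within a factor $\tilde O(d^{1/3})$ of accelerated SVRG with the best preconditioner, and no algorithm can guarantee a smaller power of $d$. This gives the question of \cite{vite} a quantitative answer in both directions. A provable gain over SVRG is available without eigenvalue assumptions, but matching the best preconditioner requires further assumptions on the problem.

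Our upper bound concerns query complexity. {\sc Vista} is not a BFGS iteration, its additive polynomial in $d$ has high degree, and we do not claim that it is practical. The lower bound is attained at $\kappa_*=O(n)$, and smaller factors are possible when $\kappa_*$ is far from $n$. Determining the exact complexity in those ranges, and attaining the exponent $1/3$ with low-rank secant updates, remain open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:screen}}

By F1, each test point costs $O(\sqrt{n\kappa}\,\ell)$ queries, which gives the stated count. Write $w=p(c+\sigma z)$, and let $x=w+sz'$ be a test point.

\emph{The surrogate is small.}
Since $F$ is $1$-smooth and $F\ge f^*$, \eqref{eq:basic} gives $\E g(w)\le F(c)\le f^*+O(R^2)$. By \eqref{eq:saa} and the definition of $f_s$, it follows that $\E f(x)\le f^*+O(R^2/\beta)$. Also $g-f\le\sqrt\kappa R^2$ and $\E g^0(x)=\E g^0(w)\ge f^*-5R$. Hence
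\[
\E\,\frac1n\sum_ir_i(x)=\E(g-g^0)(x)=O(\sqrt\kappa R^2).
\]
By Markov's inequality, $\E|\mathcal A|=O(n\ell R^{-6}/Q)$, so $|\mathcal A|\le n/Q$ with probability $1-O(\delta)$. Furthermore $m=\sqrt\kappa\,(d\ell)^{O(1)}\le n/Q$, because $\kappa\le nd^2$ and $n$ is large.

\emph{The other components have small gradients.}
With probability $1-\delta$, the $O(\ell)$ tests put into $\mathcal A$ every index with $\Pr(r_i(x)>\lambda)>1/100$. Fix any other index $i$, and let $S=\{r_i\le\lambda\}$.

The set $S_1=\{b:\Pr(b+sz'\in S)\ge0.9\}$ is convex by Pr\'ekopa's theorem, and $\Pr(w\in S_1)\ge0.9$. Every unit linear functional of $w$ has variance at most $\sigma^2$. So $\bar w=\E w$ is within $2\sigma$ of $S_1$, and
\[
\Pr(\bar w+sz'\in S)\ge0.9-\sigma/s\ge0.85.
\]
A halfspace whose boundary is within one standard deviation of the mean has Gaussian measure below $0.85$. Therefore $S$ contains the ball of radius $s$ around $\bar w$.

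The gauge $N$ of $S-\bar w$ is thus $(1/s)$-Lipschitz. The variable $N(sz')$ has median at most $1$ and variance at most $1$, hence mean at most $2$. By F4 and $0\preceq\nabla p\preceq I$,
\[
\E N(w-\bar w)\le\tfrac\pi2\,\E N(\sigma z')\le\pi\sigma/s\le\tfrac14,\qquad\Pr\big(N(w-\bar w)>\tfrac12\big)\le e^{-1/32\tau}.
\]
When $N(w-\bar w)\le\frac12$, we have $0\le r_i\le\lambda$ on the ball of radius $s/2$ around $w$. Then $\|\nabla r_i(w)\|\le\Lambda$. Taking a union bound over $i$, for large $C$ we conclude that with probability at least $1-\delta^3$ over $z$,
\begin{equation}
\|\nabla r_i(w)\|\le\Lambda\ \text{ for all }i\notin\mathcal A,\qquad\text{and}\qquad\sigma\|z\|\le R.
\label{eq:light}
\end{equation}

\emph{The surrogate is accurate.}
Let $\tilde g$ be the expectation of \eqref{eq:surrogate} over $\mathcal B$, so that $g^0\le\tilde g\le g$. Each $\tilde r_i$ is $\Lambda$-Lipschitz with values in $[0,2\Lambda R]$ on $D$. By F5, with probability $1-\delta$,
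\begin{equation}
|\hat g-\tilde g|\le\delta^3(1+\tilde g-g^0)\quad\text{on }D.
\label{eq:unif}
\end{equation}
Together with \eqref{eq:basic} this proves (a).

Suppose \eqref{eq:light} holds. For $i\notin\mathcal A$, the tangent plane of $r_i$ at $w$ is $\Lambda$-Lipschitz, so it also supports $\tilde r_i$ at $w$. Hence $w$ is also the proximal point of $\tilde g$ at $c+\sigma z$, with the same envelope value, which is at least $f^*$.

Comparing with $\abar$ shows that the proximal objectives of $\tilde g$ and $\hat g$ both have minimum at most $f^*+O(R^2)$. By \eqref{eq:basic} and \eqref{eq:unif}, $\tilde g-g^0=O(R^2)$ at both minimizers, so the two objectives differ there by $O(\delta^3R^2)$. Strong convexity gives $\|\hat p-p\|^2=O(\delta^3R^2)$ at $c+\sigma z$, and also $\hat M(c+\sigma z)\ge f^*-1$.

When \eqref{eq:light} fails, we still have $\|\hat p-p\|\le2R$ and $\hat M\ge f^*-5R$. Averaging over $z$ proves (b). \qed

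\subsection{Proof of Lemma~\ref{lem:center}}

Assume that each gradient estimate has error at most $\delta$ and that each $v$ meets the hypothesis of F3. By Lemma~\ref{lem:screen} and Chebyshev's inequality, each of these $O(T\ell)$ events fails with probability $O(\delta)$, provided the points stay within $R$ of $a$. We verify this proviso along the way.

The derivative of $F$ along the segment from $x$ to $v$, parametrized by $[0,1]$, is monotone and $O(R^2)$-Lipschitz. It is estimated to within $O(\delta R)$. Bisection therefore returns either a point where this derivative is $O(\delta R)$ in absolute value, or an endpoint where it has the correct sign up to $O(\delta R)$. In each case
\begin{equation}
F(c)\le F(x)+O(\delta R),\qquad\ip G{v-c}\ge-O(\delta R).
\label{eq:search}
\end{equation}

If $\|G\|^2\ge1/T$, smoothness and \eqref{eq:search} give $F(c-G)\le F(x)-\|G\|^2/4$. Since $F(a)\le f^*+2$ and $F\ge f^*$, there are at most $8T$ such steps, and their total length is at most $8\sqrt T$.

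Under the density of step~2, integration by parts gives $\E\dist(\cdot,V)^2\le d\gamma^2$. As $K$ has diameter at most $3W$, we get $\|v-a\|=O(W+\gamma\sqrt d)\le R/2$. So by induction all points stay within $R$ of $a$.

Now suppose $\|G\|^2<1/T$, and let $V'=\{u\in V:\ip G{c-u}\ge2\zeta\}$. If $V'$ is empty, the routine stops. Otherwise let $e=G/\|G\|$. By \eqref{eq:search}, every $u\in V'$ satisfies $\ip e{v-u}\ge\zeta\sqrt T=3\gamma$. For $b$ in the halfspace $\mathcal H=\{b:\ip e{b-v}\ge0\}$, it follows that
\[
\dist(b,V')^2\ge\dist(b-3\gamma e,V')^2+9\gamma^2.
\]
So $\mathcal H$ contributes at most $e^{-9/2}Z(V')$ to $Z(V')$. By F3 and $V'\subseteq V$, its complement contributes at most $\frac34Z(V)$. Hence $Z(V')\le\frac45Z(V)$. By F2 this can happen only $O(W/\gamma)=O(W/(\zeta\sqrt T))=O(T)$ times.

At termination, the minimax theorem gives $\max_{u\in K}\sum_t\alpha_t\ip{G_t}{c_t-u}=\max_K\varphi\le3\zeta$. Replacing $G_t$ by $\nabla F(c_t)$ adds at most $2R\delta\le\zeta$. \qed

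\subsection{Proof of Lemma~\ref{lem:compare}}

By mollification we may assume that $\phi$ is twice continuously differentiable. Let $b_t$ and $b_t'$ be independent Brownian motions in $\R^d$, and put
\[
X_t=\E[Y(b_1)\mid b_t]+\rho b_t',\qquad\Gamma_t=\E[\nabla Y(b_1)\mid b_t].
\]
Then $X_0=\E Y$ and $dX_t=\Gamma_t\,db_t+\rho\,db_t'$. Moreover $d\Gamma_t=\sum_jD_j\,db_{t,j}$, with symmetric matrices
\[
D_j=(1-t)^{-1/2}\,\E_z\big[z_j\nabla Y(b_t+\sqrt{1-t}\,z)\big].
\]
The coordinates $z_j$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\sum_j\|D_jv\|^2\le\|v\|^2/(1-t)$ for every $v$, so $\sum_jD_j^2\preceq2I$ for $t\le1/2$.

For symmetric $S$ and $D$, the second derivative of $\tr e^S$ in direction $D$ is at most $\tr(e^SD^2)$. It\^o's formula then gives $\E\tr e^{\lambda(\Gamma_t-\Gamma_0)}\le d\,e^{\lambda^2t}$ for all real $\lambda$. Since $\|A-\Gamma_0\|\le\rho/2$, we obtain for $t\le\tau$
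\begin{equation}
\Pr(\|\Gamma_t-A\|>\rho)\le2d\,e^{-\rho^2/16\tau}.
\label{eq:matrix}
\end{equation}

Let $\psi_t(x)=\E\phi(x+\sqrt{(\tau-t)/2}\,Az)$, so that $0\preceq\nabla^2\psi_t\preceq L_\phi I$. By It\^o's formula,
\[
\frac d{dt}\E\psi_t(X_t)=\frac12\,\E\tr\Big(\nabla^2\psi_t(X_t)\big(\Gamma_t^2+\rho^2I-\tfrac12A^2\big)\Big).
\]
If $\|\Gamma_t-A\|\le\rho$, then $\|Av\|^2\le2\|\Gamma_tv\|^2+2\rho^2\|v\|^2$ for every $v$, and the inner matrix is positive semidefinite. In any case it is at least $-I$. Integrating over $[0,\tau]$ and using \eqref{eq:matrix} gives
\[
\E\phi(X_\tau)\ge\psi_0(\E Y)-d^2L_\phi\,e^{-\rho^2/16\tau}.
\]
Finally, $X_\tau$ is a conditional expectation of $Y(b_1)+\rho b_\tau'$, so Jensen's inequality completes the proof. \qed

\end{document}
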